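# A short analysis of stochastic first-order methods for average-reward Markov decision processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Wu and Lan obtained sample complexities for policy mirror descent in average-reward Markov decision processes. Their main technical result bounds the mean-squared error and the bias of a variance-reduced temporal difference (VRTD) method on a single trajectory. We give a short, self-contained proof of this result for the same algorithm and parameters, with stronger conclusions. We write an epoch as a random affine map and read both bounds from one identity. Two supporting lemmas suffice, and Markovian dependence is handled by one change-of-measure inequality. The proof also covers the exploratory variant of VRTD, provided that its skipping length grows logarithmically with the batch size. An example shows that a fixed skipping length does not suffice for that variant. The overall sample complexities follow under both observation models.

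## 1 Introduction

An average-reward Markov decision process (AMDP) scores a policy by its long-run cost per step. When the transition kernel is unknown, a basic question is how many transitions are needed to find an $\epsilon$-optimal policy. The answer depends on the observation model. A generative model can be queried at any state-action pair, whereas the Markovian model supplies one trajectory.

Li, Wu and Lan [11] studied this question for stochastic policy mirror descent (SPMD), extending the discounted theory of Lan [9]. In both models they obtained $\widetilde O(\epsilon^{-2})$ samples, and $\widetilde O(\epsilon^{-1})$ with a strongly convex regularizer. The actor needs only small bias and bounded variance from the critic, so the difficulty lies in the Markovian critic. Their Theorems 4 and 5 bound its mean-squared error and its bias, and we regard this pair as the main theorem. Its proof takes ten lemmas and a proposition [11, Appendices A.4–A.6]. It contains one drift analysis for the iterates, another for their means, and separate covariance and bias calculations for three batch averages.

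Average-cost temporal difference (TD) learning is due to Tsitsiklis and Van Roy [15], with finite-sample bounds in [16]. VRTD descends from SVRG [6], its streaming version [4], and the discounted method of [10]. Simplified analyses are known for discounted TD [12] and discounted TD-SVRG [13]. For AMDPs, Ganesh et al. [5] bound the error and bias of a multilevel Monte Carlo critic, Tian et al. [14] avoid variance reduction, and Arda and Eryilmaz [2] obtain sharper complexities with new critics. These works concern other algorithms. We know of no earlier proof of the two theorems besides the original.

Our starting point is that the inner loop of VRTD applies a random approximate inverse to a residual, as in classical iterative refinement. The same recursion serves as an inverse-Hessian estimator in Agarwal, Bullins and Hazan [1]; see also Kahale's treatment of SVRG for quadratics [7]. We keep one drift computation, the usual one from [6, 10, 11]. The covariance estimate in Lemma 2 is also of a standard kind. Our contribution is to show that these two steps are enough.

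### 1.1 Main contributions

- **Policy evaluation (Critic).** Theorem 2 implies Theorems 4 and 5 of [11]. The errors of successive epochs satisfy
$$e_k=R_k(e_{k-1}+w_k)-w_k,$$
where $w_k$ is the batch error and the random matrix $R_k$ contracts in mean square. Taking $L^2$ norms bounds the error. Taking means bounds the bias, because the mean of $R_k$ also contracts, by Jensen's inequality. The complete proof is in Appendices A.1 and A.2.
- **Exploration.** The same proof covers the exploratory method (EVRTD). Here we need a condition on the skipping length that Proposition 3 of [11] does not list. Appendix B shows that the error bound fails with a fixed skipping length. The condition costs only a logarithmic factor.
- **Sample complexity.** We include the actor analysis and derive the overall complexities, so that no result of [11] is assumed. We claim no novelty for the actor or for the generative critic.

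### 1.2 Notation

We write $\|x\|_{\rm sp}=\max_i x_i-\min_i x_i$. For a nonnegative diagonal matrix $D$, let $\langle x,y\rangle_D=x^\top Dy$ and $\|x\|_D^2=\langle x,x\rangle_D$. For a random element $X$ of a Euclidean space with norm $\|\cdot\|$, let $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. The symbol $\widetilde O$ hides logarithms of $1/\epsilon$ and of the problem parameters.

## 2 Background and problem setting

### 2.1 Average-reward Markov decision processes

Let $\mathcal S$ and $\mathcal A$ be finite state and action spaces, $\mathsf P$ a transition kernel, and $c$ a cost. The regularizer $h^\pi(s)$ is a closed convex function of $\pi(\cdot|s)$, with strong convexity modulus $\omega\ge0$ relative to the KL divergence. Put $c_\pi(s,a)=c(s,a)+h^\pi(s)$ and suppose $|c_\pi|\le\bar c$. A policy induces a kernel $P_\pi$ on states and a kernel $P^\pi$ on state-action pairs.

**Assumption 1.** Every $P_\pi$ has a stationary law $\nu^\pi$ with $\max_s\|P_\pi^{t_{\rm mix}}(s,\cdot)-\nu^\pi\|_1\le\frac12$.

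This assumption is in force throughout. By submultiplicativity,
$$\delta(t):=\max_{s,a}\|\mathbb P_\pi(s_t=\cdot\mid s_0=s,a_0=a)-\nu^\pi\|_1\le4\cdot2^{-t/t_{\rm mix}}.\tag{1}$$

The average cost $\rho(\pi)$ is the stationary mean of $c_\pi$. Let $\pi^*$ minimize it, and put $\nu^*=\nu^{\pi^*}$. The differential Q-function is $Q^\pi=\sum_{t\ge0}(P^\pi)^t(c_\pi-\rho(\pi)\mathbf 1)$. Its $t$-th term has span at most $8\bar c\,2^{-t/t_{\rm mix}}$, so
$$\Big\|Q^\pi-\sum_{t<H}(P^\pi)^tc_\pi\Big\|_{\rm sp}\le16\,\bar c\,t_{\rm mix}2^{-H/t_{\rm mix}}\qquad(H\ge0).\tag{2}$$

Average the Bellman equation $Q^\pi=c_\pi-\rho(\pi)\mathbf 1+P^\pi Q^\pi$ over the stationary state-action law of another policy $p$. This gives the performance difference identity
$$\rho(p)-\rho(\pi)=\mathbb E_{s\sim\nu^p}\big[\langle Q^\pi(s,\cdot),p(\cdot|s)-\pi(\cdot|s)\rangle+h^p(s)-h^\pi(s)\big].\tag{3}$$

### 2.2 Observation models

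In the generative model, a trajectory may be started at any pair. In the Markovian model there is one trajectory with an arbitrary start, and we add the following assumption.

**Assumption 2.** Every $P_\pi$ is irreducible and aperiodic.

By compactness, there is then $\Gamma\in(0,1)$ with $\nu^\pi(s)\ge1-\Gamma$ for all $\pi$ and $s$.

## 3 Actor: Stochastic policy mirror descent for AMDPs

SPMD starts from the uniform policy. Given an estimate $\widehat Q_k$ of $Q^{\pi_k}$, it sets
$$\pi_{k+1}(\cdot|s)=\arg\min_p\big\{\langle\widehat Q_k(s,\cdot),p\rangle+h^p(s)+\lambda_k^{-1}{\rm KL}(p\,\|\,\pi_k(\cdot|s))\big\}.\tag{4}$$
We use the standard three-point inequality [8, Lemma 3.5]: at any $p$, the objective in (4) exceeds its minimum by at least $(\lambda_k^{-1}+\omega){\rm KL}(p\,\|\,\pi_{k+1}(\cdot|s))$.

Suppose that, conditionally on the earlier iterations,
$$\|\mathbb E\widehat Q_k-Q^{\pi_k}\|_{\rm sp}\le\varsigma,\qquad \mathbb E\|\widehat Q_k-Q^{\pi_k}\|_{\rm sp}^2\le\sigma^2,\qquad \mathbb E\|\widehat Q_k\|_{\rm sp}^2\le\kappa^2.\tag{5}$$
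Let $\Delta_k=\mathbb E\rho(\pi_k)-\rho(\pi^*)$ and $\mathcal D_k=\mathbb E\sum_s\nu^*(s){\rm KL}(\pi^*(\cdot|s)\,\|\,\pi_k(\cdot|s))$. Then $\mathcal D_0\le\log|\mathcal A|$.

**Theorem 1.** *Assume (5).*

*(a) If $h=0$ and $\lambda_k=2\sqrt{\log|\mathcal A|}/(\kappa\sqrt K)$, then $\frac1K\sum_{k<K}\Delta_k\le\kappa\sqrt{\log|\mathcal A|/K}+\varsigma$.*

*(b) If $\omega>0$, $h$ is $L$-Lipschitz in $\ell_1$, and $\lambda_k=2/(\omega(k+1))$, then*
$$\sum_{k<K}\frac{2(k+2)}{K(K+3)}\Delta_k+\omega\mathcal D_K\le\frac{2\omega\mathcal D_0}{K(K+3)}+\varsigma+\frac{2\kappa^2+8L^2}{\omega(K+3)}.$$

*(c) If $\omega>0$, Assumption 2 holds, and $\lambda_k=\lambda$ with $\Gamma(1+\lambda\omega)\le1$, then*
$$\mathcal D_K\le(1+\lambda\omega)^{-K}\Big(\mathcal D_0+\frac{\Delta_0}\omega\Big)+\frac\varsigma\omega+\frac{\lambda\sigma^2}{8\omega(1-\Gamma)}.$$

Parts (a) and (b) are Theorems 1 and 2 of [11]. Part (c) is a constant-stepsize form of their Theorem 3. The argument follows [3, 9, 11].

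*Proof.* Let $U_k(s)\ge0$ be the decrease of the objective in (4) from $\pi_k$ to $\pi_{k+1}$. The three-point inequality at $\pi^*$, together with (3), gives
$$\Delta_k+(\lambda_k^{-1}+\omega)\mathcal D_{k+1}\le\lambda_k^{-1}\mathcal D_k+\varsigma+\mathbb E\langle\nu^*,U_k\rangle.\tag{6}$$
With $t=\|\pi_{k+1}(\cdot|s)-\pi_k(\cdot|s)\|_1$, Pinsker's inequality yields
$$U_k(s)\le\big(\tfrac12\|\widehat Q_k\|_{\rm sp}+L\big)t-\frac{t^2}{2\lambda_k}\le\lambda_k\big(\tfrac14\|\widehat Q_k\|_{\rm sp}^2+L^2\big).$$
Summing (6) with weights $1$ proves (a), and with weights $k+2$ proves (b).

For (c), apply the same estimate to $\widehat Q_k-Q^{\pi_k}$ only, and evaluate the remaining terms of $U_k$ by (3). This gives
$$(1-\Gamma)\,\mathbb E\langle\nu^*,U_k\rangle\le\mathbb E\langle\nu^{\pi_{k+1}},U_k\rangle\le\Delta_k-\Delta_{k+1}+\lambda\sigma^2/8.$$
Put $q=(1+\lambda\omega)^{-1}\ge\Gamma$ and $\Phi_k=\mathcal D_k+\frac{1-q}{\omega(1-\Gamma)}\Delta_k$. Then (6) implies
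$$\Phi_{k+1}\le q\Phi_k+\frac{1-q}\omega\Big(\varsigma+\frac{\lambda\sigma^2}{8(1-\Gamma)}\Big),$$
and iterating proves (c). ∎

## 4 Critic: Policy evaluation for differential Q-functions

### 4.1 Multiple trajectory method for the generative model

Let $\widehat Q(s,a)$ be the sum of the first $H$ values of $c_\pi$ along one trajectory from $(s,a)$. The estimator of [11] also subtracts a multiple of $\mathbf 1$, which affects neither (4) nor (5).

**Corollary 1.** *Let $\bar c=O(1)$. SPMD with this critic finds a policy with expected optimality gap at most $\epsilon$ from $\widetilde O(|\mathcal S||\mathcal A|t_{\rm mix}^3/\epsilon^2)$ transitions if $h=0$. In the setting of Theorem 1(b), the number is*
$$\widetilde O\Big(|\mathcal S||\mathcal A|\,t_{\rm mix}\Big(\sqrt{\omega/\epsilon}+\frac{t_{\rm mix}^2+L^2}{\omega\epsilon}\Big)\Big).$$

*Proof.* By (2), some $H=\widetilde O(t_{\rm mix})$ gives $\varsigma\le\epsilon/2$, and we may take $\kappa=2\bar cH$. Each iteration costs $|\mathcal S||\mathcal A|H$ transitions. Output a random iterate with the weights of Theorem 1(a) or (b). ∎

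### 4.2 Policy evaluation in the Markovian model

Fix $\pi$. Write $P=P^\pi$, $\nu=\nu^\pi$, $\nu_{\min}=\min_s\nu(s)$, $\rho^*=\rho(\pi)$ and $c=c_\pi$. Fix also a strictly positive sampling policy $\widetilde\pi$. VRTD is the case $\widetilde\pi=\pi$, and EVRTD uses a perturbation of $\pi$.

A *sample with gap $t$* is obtained as follows. From the last recorded state-action pair, follow $\pi$ for $t$ transitions to reach a state $s$. Draw $a\sim\widetilde\pi(\cdot|s)$, $s'\sim\mathsf P(\cdot|s,a)$ and $a'\sim\pi(\cdot|s')$. Record $\xi=(z,z')$, where $z=(s,a)$ and $z'=(s',a')$. We write $\mathbb E_\nu$ for expectation when $s$ has exactly the law $\nu$.

Let $D={\rm diag}(\nu(s)\widetilde\pi(a|s))$. The feature matrix $\Psi$ has $d$ independent columns spanning a space $\mathbb S$, and its rows satisfy $\|\psi(z)\|_2\le1$. Let $B=\Psi^\top D\Psi$ and $0<\mu\le\lambda_{\min}(B)$. **On $\mathbb R^d$, the unadorned norm is $\|x\|=\|\Psi x\|_D$.**

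We need the following two inequalities for some $\alpha>0$ and all $f\in\mathbb S$:
$$\langle f,(I-P)f\rangle_D\ge\alpha\|f\|_D^2,\qquad \mathbb E_\nu(f(z)-f(z'))^2\le5\|f\|_D^2.\tag{7}$$

Let $D_0={\rm diag}(\nu(s)\pi(a|s))$. As in [11], assume that no $f\in\mathbb S$ equals $1$ on the support of $D_0$. Let $1-\beta$ be the largest number in $[0,2]$ such that $\langle f,(I-P)f\rangle_{D_0}\ge(1-\beta)\|f\|_{D_0}^2$ on $\mathbb S$. The left side is half the stationary mean of $(f(z)-f(z'))^2$. It vanishes only if $f$ is constant on the support, so $1-\beta>0$.

**Lemma 1.** *If $\widetilde\pi=\pi$, then (7) holds with $\alpha=1-\beta$. If $\widetilde\pi\ge q\pi$ and $0\le1-q\le q(1-\beta)\nu_{\min}/8$, then (7) holds with $\alpha=\min\{\frac{15}{16}(1-\beta),\frac12\}$.*

The perturbation in [11] satisfies this hypothesis, with $q$ equal to the quantity called $\alpha(\underline\pi)$ there. Our modulus is larger than the one in their Lemma 9.

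*Proof.* In the first case $z$ and $z'$ have the same law, which gives the second inequality in (7).

In the second case write $D=qD_0+D_1$, where $D_1\ge0$ has trace $1-q$. Pointwise, $P(f^2)\le\|f\|_{D_0}^2/\nu_{\min}$. Hence
$$\|Pf\|_{D_1}^2\le\langle\mathbf 1,P(f^2)\rangle_{D_1}\le\tfrac18q(1-\beta)\|f\|_{D_0}^2,$$
and therefore
$$\langle f,(I-P)f\rangle_D\ge q(1-\beta)\|f\|_{D_0}^2+\tfrac12\|f\|_{D_1}^2-\tfrac12\|Pf\|_{D_1}^2\ge\alpha\|f\|_D^2.$$
Also $\mathbb E_\nu f(z')^2=q\|f\|_{D_0}^2+\langle\mathbf 1,P(f^2)\rangle_{D_1}\le\frac54\|f\|_D^2$, and $(1+\sqrt{5/4})^2\le5$. ∎

#### 4.2.1 The algorithm and the main theorem

Define
$$A(\xi)=\psi(z)(\psi(z)-\psi(z'))^\top,\qquad \widetilde g(\theta,\rho,\xi)=A(\xi)\theta+(\rho-c(z))\psi(z).$$
Put $A=\mathbb E_\nu A(\xi)=\Psi^\top D(I-P)\Psi$ and $g=\mathbb E_\nu\widetilde g$. By (7), $A$ is invertible. So the projected Bellman equation $g(\theta^*,\rho^*)=0$ has a unique solution $\theta^*$.

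**Algorithm 1 (VRTD and EVRTD [11]).** Given $\widehat\theta_0$, do the following for $k=1,\dots,K$.

1. Let $\widehat\rho_k$ be the average of $c(z)$ over $N_k'$ samples with gap $\tau'$, with all actions drawn from $\pi$.
2. Let $\widehat g$ be the average of $\widetilde g(\widehat\theta_{k-1},\widehat\rho_k,\xi)$ over $N_k$ samples with gap $\tau'$.
3. Set $\theta_1=\widehat\theta_{k-1}$. For $t=1,\dots,T$, draw $\xi_t$ with gap $\tau$ and set
$$\theta_{t+1}=\theta_t-\eta\big(A(\xi_t)(\theta_t-\theta_1)+\widehat g\big).\tag{8}$$
4. Output $\widehat\theta_k=\frac1T\sum_{t=1}^T\theta_t$.

The bounds involve the quantities
$$n_0=\frac1{\mu\alpha^2},\qquad W=\mathbb E_\nu\|A^{-1}\widetilde g(\theta^*,\rho^*,\xi)\|^2,\qquad \chi(t)=\frac{\delta(t)}{\sqrt{\nu_{\min}}}.$$
Let $\Lambda$ and $\ell$ be the maxima of $\|f\|_\infty$ and $\|(I-P)f\|_D$ over $f\in\mathbb S$ with $\|f\|_D=1$. Then $1\le\Lambda\le\mu^{-1/2}$ and $\alpha\le\ell\le\sqrt5$. In particular $n_0\ge1/5$. Set
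$$\gamma=2\chi(\tau')\ \text{ for VRTD},\qquad \gamma=\chi(\tau')\max_kN_k\ \text{ for EVRTD}.$$

**Theorem 2 (Main theorem).** *Suppose that (7) holds, and that for some positive integers $N,N'$,*
$$0<\eta\le\frac\alpha{845},\quad T\ge\frac{64}{\mu\alpha\eta},\quad N_k\ge\max\{1160n_0,(\tfrac34)^{K-k}N\},\quad N_k'\ge(\tfrac34)^{K-k}N',\tag{9}$$
$$\Lambda\ell\,\chi(\tau)\le3\eta,\qquad \delta(\tau')\le\nu_{\min},\qquad \gamma\le1.\tag{10}$$
*Let $e_k=\widehat\theta_k-\theta^*$. The following hold for every initial state.*

*(a) $\mathbb E(\widehat\rho_K-\rho^*)^2\le4\bar c^2/N'$, and*
$$\mathbb E\|e_K\|^2\le2^{-K}\|e_0\|^2+\frac{54W}N+\frac{75\,\bar c^2n_0}{N'}.\tag{11}$$

*(b) If $N_k=N$ and $N_k'=N'\ge n_0$ for all $k$, then*
$$\|\mathbb Ee_K\|\le5^{-K}\|e_0\|+5\Big(\chi(\tau)+\frac\gamma{\sqrt{n_0}}\Big)\mathcal E,\qquad \mathcal E^2:=\|e_0\|^2+\frac WN+\bar c^2.\tag{12}$$

The proof is in Appendix A.

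#### 4.2.2 Comparison with the original statements

We check that Theorem 2 implies Theorems 4 and 5 of [11]. There $\widetilde\pi=\pi$, $\alpha=1-\beta$, $\mu=\lambda_{\min}(B)$, and the parameters satisfy exactly (9).

Mixing is described there by constants with $\delta(t)\le C_P\varrho^t$. (If these constants are fitted to a start from a state rather than a pair, count each gap from the next state.) The skipping conditions are
$$\varrho^\tau\le\frac{\sqrt\mu\,\eta}{C_M},\qquad \varrho^{\tau'}\le\min\Big\{\frac{\nu_{\min}}{C_P},\frac1{4C_{\max}+1}\Big\},\tag{13}$$
where $C_M=C_P\|\Psi\|_2\|I-P\|_2/\sqrt{\lambda_{\min}(D)}$ and $C_{\max}\ge\max\{C_P,C_M\}$. Their Theorem 5 does not repeat (13), but its proof uses it, and we read it as a hypothesis.

*Hypotheses.* Let $p=\max_z(1-P(z,z))\le\|I-P\|_2$. The matrix $I-(I-P)/p$ is stochastic and preserves the stationary law, so it does not increase $\|\cdot\|_D$. Thus $\ell\le2p$. Since also $\Lambda\le\|\Psi\|_2/\sqrt\mu$,
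$$\alpha\chi(t)\le\Lambda\ell\,\chi(t)\le2C_M\varrho^t/\sqrt\mu.\tag{14}$$
So (13) gives the first condition in (10). It also gives $\delta(\tau')\le\min\{\nu_{\min},\frac14\}$, which implies the other two.

*Error.* Their Theorem 4 has $5\bar c^2/N'$ for the average cost, and
$$2^{-K}\|e_0\|^2+\frac{3W_1}N+\frac{(108n_0+3/4)\bar c^2}{N'},\qquad W_1=22W+4n_0\min_b\|\Psi\theta^*-Q^\pi-b\mathbf 1\|_D^2,$$
in place of (11). Thus (11) has smaller constants and no approximation-error term.

Here $W$ equals their ${\rm tr}\{(I-M)^{-1}\bar\Sigma(I-M)^{-\top}\}$, where $I-M=B^{-1/2}AB^{-1/2}$ and $\bar\Sigma$ is the covariance of $B^{-1/2}\widetilde g(\theta^*,\rho^*,\xi)$. This is the covariance their proof uses, although their displayed definition omits $\rho^*$. With the definition as printed, one still has $W\le W_1$, so only a numerical constant changes. Indeed, the covariance of $\widetilde g$ given $z$ does not involve $\rho^*$, and its mean given $z$ is $\psi(z)\,[(I-P)(\Psi\theta^*-Q^\pi)](z)$.

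*Bias.* By (13) and (14), we have $\chi(\tau)^2\le\chi(\tau)\le2C_{\max}\varrho^\tau/(\alpha\sqrt\mu)$ and $\gamma^2/n_0\le16C_{\max}^2\varrho^{2\tau'}$. Squaring (12) gives
$$\|\mathbb Ee_K\|^2\le2^{-K}\|e_0\|^2+\Big(1600\,C_{\max}^2\varrho^{2\tau'}+\frac{200\,C_{\max}\varrho^\tau}{(1-\beta)\sqrt\mu}\Big)\Big(\|e_0\|^2+\frac{W_1}N+\bar c^2\Big).$$
This is their Theorem 5, with explicit constants.

#### 4.2.3 Sample complexities of SPMD

Suppose that the same $\alpha$ and $\mu$ are valid for all policies evaluated. Put $\varepsilon_{\rm app}=\sup_\pi\|\Psi\theta^*_\pi-Q^\pi\|_{\rm sp}$ and $G=\bar c\,t_{\rm mix}+\varepsilon_{\rm app}$.

**Corollary 2.** *Run SPMD with Algorithm 1 on a single trajectory. The following hold with $\kappa^2,\sigma^2=O(G^2/\mu)$.*

*(a) If $h=0$, then $\widetilde O(t_{\rm mix}n_0\kappa^2/\epsilon^2)$ transitions give an expected optimality gap of at most $\varepsilon_{\rm app}+\epsilon$.*

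*(b) If $\omega>0$, then $\widetilde O\big(\frac{t_{\rm mix}n_0}{1-\Gamma}\big(1+\frac{\sigma^2}{\omega^2\epsilon}\big)\big)$ transitions give $\mathcal D_K\le\varepsilon_{\rm app}/\omega+\epsilon$.*

*Proof.* By (2), $\|\Psi\theta^*\|_{\rm sp}\le16G$. Hence $\|\theta^*\|\le16G/\alpha$ by (7), and $W\le n_0(18G)^2$ by (16) below.

Start each evaluation from $\widehat\theta_0=0$, with $\eta=\alpha/845$, $T=\lceil64\cdot845\,n_0\rceil$ and $N_k=N_k'=\lceil1160n_0\rceil$. Fix $\epsilon'>0$. By (1) and Theorem 2, we can choose $\widetilde O(1)$ epochs and gaps $\tau,\tau'=\widetilde O(t_{\rm mix})$ so that (10) holds and the final error $e$ satisfies
$$\mathbb E\|e\|^2=O(G^2),\qquad \|\mathbb Ee\|\le\sqrt\mu\,\epsilon'/2.$$
These bounds hold from any state, and therefore conditionally on earlier SPMD iterations. Since $\|\Psi e\|_{\rm sp}\le2\|e\|/\sqrt\mu$, we obtain (5) with $\varsigma=\varepsilon_{\rm app}+\epsilon'$ and the stated $\kappa,\sigma$. Each evaluation costs $\widetilde O(t_{\rm mix}n_0)$ transitions.

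For (a), use Theorem 1(a) with $\epsilon'=\epsilon/2$. For (b), use Theorem 1(c) with $\epsilon'=\omega\epsilon/3$ and $\lambda\omega=(1-\Gamma)\min\{1,\omega^2\epsilon/\sigma^2\}$, for $\widetilde O(1/(\lambda\omega))$ iterations. ∎

Substituting $\alpha^{-1}=O(t_{\rm mix})$, as [11] does, gives $t_{\rm mix}n_0=O(t_{\rm mix}^3/\mu)$. This recovers their Corollaries 3 and 4, which display the leading term in $\epsilon$. Their bounds on $\kappa^2$ and $\sigma^2$ carry an additional factor $1/\lambda_{\min}(D)$.

## 5 Conclusions

Because the inner loop of VRTD is linear, its mean-square contraction also controls the bias. One lemma on Markov chain averages then handles all the batch errors. This yields the critic guarantees of [11] and the resulting sample complexities. For EVRTD, the skipping length must be allowed to grow with the batch size.

## Appendix A. Proofs of Section 4

### A.1 Supporting lemmas for Theorem 2

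The *past* means the trajectory up to the last recorded pair. Write $\|F\|_\nu^2=\mathbb E_\nu\|F\|^2$.

Suppose that the next sample has gap $t$, and let $p$ be the law of its state $s$ given the past. Let $F$ be any function of this sample and later ones, with values in a Euclidean space. The Markov property and Cauchy–Schwarz give
$$\|\mathbb E[F\mid\text{past}]-\mathbb E_\nu F\|=\Big\|\mathbb E_\nu\Big[\Big(\frac{p(s)}{\nu(s)}-1\Big)F\Big]\Big\|\le\chi(t)\|F\|_\nu.\tag{15}$$
Also, (7) gives $\alpha\|x\|^2\le x^\top Ax\le\mu^{-1/2}\|x\|\,\|Ax\|_2$, so
$$\|A^{-1}u\|\le\sqrt{n_0}\,\|u\|_2.\tag{16}$$

**Lemma 2 (Batch averages).** *Assume (9) and (10). Let $\xi_1,\dots,\xi_n$ be a batch from step 1 or step 2, where in step 1 $\mathbb E_\nu$ uses actions from $\pi$. Let $\mathbb E_\nu F(\xi)=0$ and $\bar F=\frac1n\sum_iF(\xi_i)$. Then, conditionally on the past,*
$$\|\bar F\|_{L^2}\le\frac{2\|F\|_\nu}{\sqrt n},\qquad \|\mathbb E\bar F\|\le\frac{\gamma\|F\|_\nu}n.$$

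*Proof.* Let $F_j(z')$ be the expectation of $F$ at the $j$-th sample after a recorded pair $z'$, and let $m_j=\max_{z'}\|F_j(z')\|$. By (15), $m_j\le\chi(\tau')\|F\|_\nu$ for all $j\ge1$.

If the actions are drawn from $\pi$, stationarity gives $\mathbb E_\nu F_j(z')=0$. Applying (15) to $F_j$ then gives $m_{j+1}\le\chi(\tau')m_j\le m_j/2$. By the definition of $\gamma$, in every case
$$\sum_{j=1}^nm_j\le\gamma\|F\|_\nu\le\|F\|_\nu.$$
This proves the second bound.

Next, $|p(s)-\nu(s)|\le\delta(\tau')/2\le\nu(s)/2$, so $\mathbb E\|F(\xi_i)\|^2\le\frac32\|F\|_\nu^2$. Conditioning each cross term on its earlier sample gives
$$\mathbb E\|n\bar F\|^2\le\sum_{i=1}^n\Big(\mathbb E\|F(\xi_i)\|^2+2\,\mathbb E\|F(\xi_i)\|\sum_{j=1}^nm_j\Big)\le n\big(\tfrac32+\sqrt6\big)\|F\|_\nu^2\le4n\|F\|_\nu^2.\qquad∎$$

Let $\xi_1,\dots,\xi_T$ be the samples of an inner loop, and write $A_t=A(\xi_t)$. For $v\in\mathbb R^d$, define
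$$x_1=0,\qquad x_{t+1}=x_t-\eta(A_tx_t-Av),\qquad Rv=v-\frac1T\sum_{t=1}^Tx_t.\tag{17}$$
This is linear in $v$. So $R$ is a random matrix that depends only on $\xi_1,\dots,\xi_T$.

**Lemma 3 (Inner loop).** *Assume (7), (9) and (10). For every random $v$ determined before the inner loop,*
$$\|Rv\|_{L^2}\le\tfrac15\|v\|_{L^2},\qquad \|\mathbb E[Rv]\|\le\tfrac15\|\mathbb Ev\|+\tfrac15\chi(\tau)\|v\|_{L^2}.$$

*Proof.* Condition on the past, so that $v$ is fixed. Let $\mathbb E_t$ condition also on $\xi_1,\dots,\xi_{t-1}$. We first record two consequences of (15), for fixed $x,y\in\mathbb R^d$ and $f=\Psi x$.

Given $z$, the mean of $y^\top A(\xi)x$ is $(\Psi y)(z)\,[(I-P)f](z)$. Hence
$$|y^\top(\mathbb E_tA_t-A)x|\le\chi(\tau)\Lambda\ell\,\|y\|\|x\|\le3\eta\|y\|\|x\|.$$
Also $\|A(\xi)x\|_2\le|f(z)-f(z')|\le2\Lambda\|x\|$ and $\Lambda\chi(\tau)\le3\eta/\alpha\le3/845$. With (7), this gives
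$$\|Ax\|_2^2\le5\|x\|^2,\qquad \mathbb E_t\|A_tx\|_2^2\le\big(5+2\sqrt5\,\Lambda\chi(\tau)\big)\|x\|^2\le6\|x\|^2.$$

Put $y_t=x_t-v$, so that $A_tx_t-Av=Ay_t+(A_t-A)x_t$. Expanding the square and using $\|x_t\|\le\|y_t\|+\|v\|$,
$$\begin{aligned}\mathbb E_t\|y_{t+1}\|_2^2-\|y_t\|_2^2&\le-2\eta\alpha\|y_t\|^2+\eta^2\big(6\|y_t\|\|x_t\|+12\|x_t\|^2+10\|v\|^2\big)\\&\le-2\eta\alpha\|y_t\|^2+40\eta^2\big(\|y_t\|^2+\|v\|^2\big).\end{aligned}$$
By (9), $40\eta\le\alpha/20$ and $\|y_1\|_2^2\le\|v\|^2/\mu\le T\eta\alpha\|v\|^2/64$. Summing over $t$ yields
$$\mathbb E\|Rv\|^2\le\frac1T\sum_{t=1}^T\mathbb E\|y_t\|^2\le\frac{20}{39}\Big(\frac1{64}+\frac1{20}\Big)\|v\|^2\le\frac{\|v\|^2}{25}.$$
Averaging over the past proves the first bound.

The same computation applies when the first state has exactly the law $\nu$. Thus $\|Rx\|_\nu\le\|x\|/5$ for every fixed $x$. For the deterministic matrix $\bar R=\mathbb E_\nu R$, Jensen's inequality and (15) give
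$$\|\bar Rx\|\le\tfrac15\|x\|,\qquad \|\mathbb E[Rv\mid\text{past}]-\bar Rv\|\le\tfrac15\chi(\tau)\|v\|.$$
Since $\mathbb E[\bar Rv]=\bar R\,\mathbb Ev$, the second bound follows. ∎

### A.2 Proof of Theorem 2

Fix an epoch $k$ and put $v=A^{-1}\widehat g$. By (8), the vectors $x_t=\theta_1-\theta_t$ satisfy (17). Hence $e_k=e_{k-1}-v+Rv$. With $w=v-e_{k-1}$, this reads
$$e_k=R(e_{k-1}+w)-w.\tag{18}$$

*The batch error.* Since $g(\theta,\rho)=A(\theta-\theta^*)+(\rho-\rho^*)\mathbb E_\nu\psi(z)$,
$$w=\bar F+(\widehat\rho_k-\rho^*)A^{-1}\mathbb E_\nu\psi(z).$$
Here $\bar F$ is the step 2 average of the function $F$ obtained by centering, under $\mathbb E_\nu$,
$$A^{-1}\widetilde g(\widehat\theta_{k-1},\widehat\rho_k,\xi)=A^{-1}\big[\widetilde g(\theta^*,\rho^*,\xi)+A(\xi)e_{k-1}+(\widehat\rho_k-\rho^*)\psi(z)\big].$$
Centering does not increase $\|\cdot\|_\nu$. So (7) and (16) give
$$\|F\|_\nu\le\sqrt W+\sqrt{5n_0}\,\|e_{k-1}\|+\sqrt{n_0}\,|\widehat\rho_k-\rho^*|.$$

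Lemma 2 applied to $c-\rho^*$ gives
$$\|\widehat\rho_k-\rho^*\|_{L^2}\le2\bar c/\sqrt{N_k'},\qquad |\mathbb E\widehat\rho_k-\rho^*|\le\gamma\bar c/N_k'.$$
This proves the first claim of (a). Now apply Lemma 2 to $F$, which is fixed once step 1 is complete. Writing $r_k=\|e_k\|_{L^2}$ and using $N_k\ge1160n_0\ge232$, we obtain
$$\|w\|_{L^2}\le2u_k,\qquad \|\mathbb Ew\|\le\frac{\gamma u_k}{\sqrt{\min\{N_k,N_k'\}}},\qquad u_k:=\frac{r_{k-1}}{12}+\sqrt{\frac W{N_k}}+\frac{6\bar c}5\sqrt{\frac{n_0}{N_k'}}.\tag{19}$$

*Part (a).* Take $L^2$ norms in (18). By Lemma 3 and (19),
$$r_k\le\frac{r_{k-1}}5+\frac{12u_k}5=\frac25r_{k-1}+\frac{12}5\sqrt{\frac W{N_k}}+\frac{72\bar c}{25}\sqrt{\frac{n_0}{N_k'}}.$$
Therefore $r_k^2\le\frac12r_{k-1}^2+18W/N_k+25\bar c^2n_0/N_k'$. Iterating, with (9) and $\sum_{j\ge0}(2/3)^j=3$, proves (11).

*Part (b).* Part (a), applied to each initial run of epochs, gives $r_k\le9\mathcal E$. Hence $u_k\le3\mathcal E$ and $\|v\|_{L^2}\le r_{k-1}+2u_k\le15\mathcal E$. Take means in (18). By Lemma 3, (19) and $N,N'\ge n_0$,
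$$\|\mathbb Ee_k\|\le\tfrac15\|\mathbb Ee_{k-1}\|+\tfrac65\|\mathbb Ew\|+\tfrac15\chi(\tau)\|v\|_{L^2}\le\tfrac15\|\mathbb Ee_{k-1}\|+4\Big(\chi(\tau)+\frac\gamma{\sqrt{n_0}}\Big)\mathcal E.$$
Iterating proves (12). ∎

## Appendix B. The skipping length of EVRTD

Proposition 3 of [11] transfers the VRTD bounds to EVRTD with gaps that do not depend on the batch size. The following example shows that the error then need not tend to zero. It is not used in the proofs above.

Let $\mathcal S=\mathcal A=\{0,1\}$, and let the next state equal the action with probability $3/4$. Let $\pi$ choose action $0$ in state $0$ and a uniform action in state $1$. Let $\widetilde\pi$ differ from $\pi$ only by giving a small positive probability to action $1$ in state $0$. Let $c$ be the indicator of the pair $(0,1)$, and take the single feature $\psi(s,a)=(-1)^s$.

Then $\rho^*=0$, and $\theta^*\ne0$ because $g(0,0)\ne0$. The function $\varphi(s)=\mathbb E[\widetilde g(\theta^*,0,\xi)\mid s]$ satisfies $\langle\nu,\varphi\rangle=0$ and $\varphi(1)=\theta^*\ne0$.

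The sampled states in step 2 form a chain with kernel $P_{\widetilde\pi}P_\pi^{\tau'}$. Since $\nu P_{\widetilde\pi}\ne\nu$ and $P_\pi$ is invertible, its stationary law $\nu'$ differs from $\nu$ for every $\tau'$. There are only two states, so $\langle\nu',\varphi\rangle\ne0$.

Fix $\eta,T,\tau$ as in Theorem 2 and any $\tau'$, and let $N_k=N_k'=K\to\infty$. A bound of the claimed form would give $\widehat\theta_{K-1},\widehat\theta_K\to\theta^*$ in $L^2$. By the law of large numbers, the vector $v$ of the last epoch would then converge to $A^{-1}\langle\nu',\varphi\rangle\ne0$. But Lemma 3, whose proof does not involve $\tau'$, gives
$$\|\widehat\theta_K-\widehat\theta_{K-1}\|_{L^2}=\|v-Rv\|_{L^2}\ge\tfrac45\|v\|_{L^2},$$
a contradiction.
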